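# Identifying Domain Flows: Rank Plus Two Domains Determine Almost Every Invertible One-Layer Time-Varying LoRA

Claude

*Autonomous unpublished manuscript*

## Abstract

A time-varying low-rank adapter is fitted to a few domains and then used to translate labeled samples and to synthesize unseen domains. Both uses presume that matching the observed distributions recovers the true flow. We determine, to within one, how many domains this takes. We study a rank-$k$ adapter with a linear core at one layer of unlimited width, followed by a known injective decoder, and we assume that the resulting flow is invertible. For every smooth positive source density and almost every adapter, $k+2$ unlabeled, unpaired domains determine the flow and the observation times up to a common time scale, in any ambient dimension. With only $k$ domains, infinitely many wrong flows fit exactly. Given known times, finite second moments and a compact smooth model class, distribution matching on $k+2$ domains recovers the flow from $n$ samples each at rate $n^{-1/2+\eta}$ for every $\eta>0$, locally uniformly outside a null set. We also identify a class of deeper adapters for which finitely many domains suffice, and one for which they do not.

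## 1 Introduction

Generative models offer a direct response to domain shift: learn a flow between domains, move the labeled data along it, and train on the result [4]. Zhuang et al. [1] implement this with Terra, a low-rank adapter (LoRA) [2] whose square core depends on a time variable. They use it for unsupervised domain adaptation (UDA) and domain generalization (DG), and they show that it can express two given adapters.

Expressing the right flow does not mean recovering it. Training sees only unpaired samples from each domain. A flow may reproduce every observed distribution while sending samples to the wrong places, and hence corrupting their labels. It may also generate the wrong distributions between the observed times. What matters for both applications is whether the structure of the adapter rules out these failures.

We show that it does once the number of domains exceeds the rank by two. The linear core makes trajectories straight, so a false trajectory meets a different true one at each observed time. Each domain beyond the source then imposes an independent equation. The low rank leaves only $k$ unknown functions to satisfy these equations.

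We make four contributions, in the invertible, unlimited-width model of Section 3.1.

- For every smooth positive source density and almost every rank-$k$ adapter, $k+2$ domains identify the flow, even if its subspace and times are unknown (Theorem 1).
- For the same densities and almost every adapter, $k$ domains do not (Theorem 2). With $k+1$ domains, both outcomes occur (Section 4).
- With known times, finite second moments and a compact smooth class, recovery has a nearly parametric rate outside a null set, and labels transfer to every domain on the flow (Theorem 3).
- If $L-1$ adapted linear layers follow the wide one, $kL+2$ domains at known times suffice for almost every adapter. A second wide layer defeats any finite number of domains when $k\ge2$ and the support is bounded (Section 3.5).

## 2 Related Work

**Time-Varying Adapters.** Zeng and Lee [3] analyze the expressive power of LoRA, and Zhuang et al. [1] treat two linear targets with Terra. Cai et al. [5] use shared bases and a temporal core for temporal DG. Our question is whether such an adapter is determined by unpaired data.

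**Identifiable Domain Translation.** Two marginals do not determine a translation, because one can compose it with a measure-preserving map. Diffusion inversion [6] selects one candidate. Known remedies use several matched conditional distributions [7], or an aligned sample together with structural assumptions [8]. Kong et al. [9] identify $n_s$ changing latent components from $2n_s+1$ domains. They allow an unknown decoder, but require independent components that change coordinatewise. We take the decoder as known and allow arbitrary dependence.

**Recovery from Snapshots.** The closest result is due to Botvinick-Greenhouse and Yang [10]. They show that a diffeomorphism in dimension $d$ is determined by its action on more than $2d+1$ generic densities, with a variant for densities obtained by iterating one map. In our setting each map acts on a single density, which may be Gaussian or uniform, and the count does not involve $d$. Other recent work studies non-gradient dynamics from snapshots [11], and couplings from the density and velocity of a flow-matching model [12].

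**Techniques.** Our uniqueness proofs adapt multijet transversality [13], with "almost every" understood as prevalence [14]. That generic underdetermined differential operators can be inverted algebraically is a principle of Gromov [15, §2.3.8]. Our operator has special structure, so we prove the required statements directly. We also use Moser's iteration [16], an approximate inverse as in Zehnder [17], and moment conditions familiar from tomography [18].

## 3 Methodology

### 3.1 Preliminary

With the linear core of [1], an adapted layer maps its input $\xi$ to

$$h(t)=W_0\xi+W_{\rm up}(tW_{\rm mid}+I)W_{\rm down}\xi .$$

Put $x=h(0)\in\mathbb R^d$. We assume that $\xi$ is a smooth function of $x$, as when the generator maps its noise diffeomorphically to $x$. Then $h(t)=\phi_t(x)$, where

$$\phi_t(x)=x+tV(x),\qquad V=Uv,\tag{1}$$

with $U=W_{\rm up}\in\mathbb R^{d\times k}$ and $v=W_{\rm mid}W_{\rm down}\xi$. We place no limit on the width of $\xi$, so $v:\mathbb R^d\to\mathbb R^k$ may be any smooth function. The later, frozen layers are known and injective, so the data can be read in these coordinates.

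We call (1) a *rank-$k$ flow* if $\phi_t$ is a diffeomorphism of $\mathbb R^d$ for every $t\in[0,1]$. The true $U$ has rank $k\ge1$.

A *source density* is a probability density $\rho$ that is smooth and positive on an open set $\Omega\subseteq\mathbb R^d$ and zero elsewhere. Its law is $\mu$. The *domain* at time $t$ is $\mu_t=(\phi_t)_\#\mu$, with density $\rho_t$. Every count of domains includes the source.

**Definition.** Fix $\rho$, $U$, and any times that a statement fixes in advance. The statement holds for *almost every adapter* if, for all large $N$ and every smooth $v^\circ$, it holds for Lebesgue-almost every polynomial map $p:\mathbb R^d\to\mathbb R^k$ of degree at most $N$ for which

$$v=v^\circ+e^{-|x|^2}p\tag{2}$$

defines a flow.

If $Uv^\circ$ has Lipschitz constant below one, all small $p$ define flows. In network terms, (2) puts arbitrarily small random weights on finitely many fixed features.

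### 3.2 The Number of Domains That Determines a Flow

**Theorem 1. (Identification from $k+2$ Domains)** *For every source density and almost every adapter, the following holds. Let $\tilde\phi_t=\mathrm{id}+t\tilde V$ be any rank-$k$ flow. Let $(t_j)_{j=0}^{k+1}$ and $(s_j)_{j=0}^{k+1}$ each be lists of distinct times in $[0,1]$, with $t_0=s_0=0$. If*

$$(\tilde\phi_{s_j})_\#\mu=\mu_{t_j}\quad\text{for all }j,$$

*then there is $\kappa>0$ such that $s_j=\kappa t_j$ for all $j$ and $\tilde V=V/\kappa$ on $\Omega$.*

The competitor is arbitrary. It need not be close to the truth, lie in the family (2), or use the same subspace. The field $V$ need not be a gradient.

**Theorem 2. (Failure with $k$ Domains)** *Let $k\ge2$ and fix $0=t_0<\dots<t_{k-1}\le1$. For every source density and almost every adapter, there are nonzero smooth functions $w$, compactly supported in $\Omega$ and arbitrarily small in every $C^s$ norm, such that $v+w$ defines a flow with the same $U$ and the same domains at $t_0,\dots,t_{k-1}$. Each such flow has the wrong domain at all but at most one of the remaining times.*

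For $k=1$ only the source is observed, and failure is immediate. For $k\ge2$, the theorem implies that no rule computed from a source law and one target law can always return the true correspondence. This includes optimal transport and diffusion inversion with exact scores.

### 3.3 Warm Up: Reading a Trajectory from the Densities

The role of the rank is visible in the change-of-variables formula

$$\frac{\rho(y)}{\rho_t(y+tUv(y))}=\det\big(I_k+t\,Dv(y)U\big).\tag{3}$$

Along a true trajectory, the reciprocal density is a polynomial in $t$ of degree at most $k$. With about twice as many domains, this test alone finds the trajectory.

**Proposition 1.** *Fix distinct $t_1,\dots,t_{2k+1}\in(0,1]$. For every source density, almost every adapter and almost every $y\in\Omega$, the vector $v(y)$ is the only $a\in\mathbb R^k$ for which some polynomial $\pi$ of degree at most $k$ satisfies $\pi(0)=1$ and $\pi(t_j)\rho_{t_j}(y+t_jUa)=\rho(y)$ for all $j$.*

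Given $U$, the times and the densities, translating one sample is thus a search in $k$ dimensions. Theorem 1 saves $k$ domains because the coefficients of $\pi$ are themselves determined by derivatives of $v$.

### 3.4 Adaptation and Generalization from Finite Samples

We compare laws through their characteristic functions:

$$\mathsf d(\mu,\nu)=\sup_{\omega\in\mathbb R^d}\frac{|\hat\mu(\omega)-\hat\nu(\omega)|}{(1+|\omega|)^2}.$$

A *model class* $\mathcal F$ is a set of pairs $(\tilde\rho,\tilde V)$, each consisting of a source density on $\Omega$ and the field of a rank-$k$ flow. We require it to contain the truth and to be compact under locally uniform convergence of all derivatives. It may be infinite-dimensional, and its members may use different subspaces.

**Theorem 3. (Stable Recovery)** *Fix $0=t_0<\dots<t_{k+1}\le1$. For every source density and almost every adapter with $\int(|x|^2+|v|^2)\,d\mu<\infty$, there is a closed null set $\mathcal Z$ with the following property. For every model class $\mathcal F$, compact $K\subset\Omega\setminus\mathcal Z$ and $\eta\in(0,1)$, there is $C$ such that all members of $\mathcal F$ satisfy*

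$$\sup_K|\tilde V-V|\le C\varepsilon^{1-\eta},\qquad \varepsilon=\max_j\mathsf d(\tilde\mu_{t_j},\mu_{t_j}).\tag{4}$$

*Given $n$ independent samples from each domain, choose a member of $\mathcal F$ that minimizes, to within $1/n$, the largest $\mathsf d$-distance to the empirical laws. Its field $V_n$ satisfies*

$$\mathbb E\sup_K|V_n-V|\le Cn^{-1/2+\eta}.$$

This gives a guarantee for UDA and DG together. Suppose that labels travel with the samples, so that a source pair $(X,Y)$ becomes $(\phi_t(X),Y)$. For a source classifier $f$, use $f\circ(\mathrm{id}+tV_n)^{-1}$ on domain $t$. By compactness, these inverses are uniformly Lipschitz on bounded sets. Hence, simultaneously for all $t\in[0,1]$, the error is at most

$$\mathrm{err}_0(f)+\mu(K^c)+\mu\Big\{x:\ f\text{ is not constant within distance }C\sup_K|V_n-V|\text{ of }x\Big\},$$

where $\mathrm{err}_0$ is the source error. The set $K$ can be chosen with $\mu(K^c)$ arbitrarily small. The shift between domains need not be small.

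### 3.5 Deeper Adapters and Other Cores

Let $\Psi(t,x,a,\theta)\in\mathbb R^d$ be a known smooth map with $\Psi(0,x,a,\theta)=x$. Here $a\in\mathbb R^k$, and $\theta$ ranges over a finite-dimensional open set $\Theta$ of unknown weights. A *$\Psi$-flow* is a family of diffeomorphisms $x\mapsto\Psi(t,x,v(x),\theta)$ with $v$ smooth.

We say that $\Psi$ has *crossing number at most $c$* if any two curves $t\mapsto\Psi(t,x,a,\theta)$ that agree at more than $c$ times agree on $[0,1]$.

**Theorem 4. (Later Layers of Finite Width)** *Let $\Psi$ have crossing number at most $c\ge1$. Fix the true $\theta$ and distinct times $t_1,\dots,t_{ck+1}\in(0,1]$ at which $\partial_a\Psi(t_j,\cdot,\cdot,\theta)$ is nowhere zero. For every source density and almost every adapter, any $\Psi$-flow that maps $\mu$ to the true domains at these times equals the true flow on $[0,1]\times\Omega$.*

Suppose that $L-1$ invertible linear layers, each with its own Terra, follow the wide layer. After undoing the time-zero weights,

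$$\Psi=(I+tM_L)\cdots(I+tM_2)(x+tUa).$$

This has degree at most $L$ in $t$, so $kL+2$ domains suffice. More generally, $c$ is finite whenever $\Psi$ is analytic in $t$ and definable in an o-minimal structure, because the sets in a definable family have boundedly many components [19]. This covers exponential and trigonometric cores with bounded weights.

A second layer of unlimited width changes the answer.

**Proposition 2.** *Let $k\ge2$ and let $\Omega$ be bounded. For every rank-$k$ flow and any distinct $t_1,\dots,t_m\in(0,1]$, there are rank-$k$ flows $\psi,\psi'$ such that $\psi'_t\circ\psi_t$ produces the true domains at all $t_j$, but differs from $\phi_t$ on $\Omega$ at $t=t_1$.*

## 4 Examples with $k+1$ Domains

Neither Theorem 1 nor Theorem 2 can be improved to $k+1$ for all ranks.

**Rank one.** If $k=1$ and $U$ is known, then $\phi_{t_1}$ is increasing on each line parallel to $U$. It is therefore the monotone rearrangement between the conditional laws on almost every such line. By continuity, two domains at known times determine the flow on $\Omega$.

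**Rank two.** Here three domains can fail on an open set of adapters.

**Proposition 3.** *Let $d=k=2$ and $U=I$, and identify $\mathbb R^2$ with $\mathbb C$. Take $\rho\propto(1+|z|^2)^{-5/4}$ and $v^\circ(z)=iz$. For any $0<t_1<t_2\le1$, any $N$ and all sufficiently small $p$ in (2), a different rank-two flow has the same domains at $0,t_1,t_2$.*

## 5 Conclusion and Future Works

For an invertible flow produced by one wide adapted layer, the rank determines how many domains are needed, to within one. Almost every such flow is identified by $k+2$ domains and is not identified by $k$. The case of $k+1$ domains for $k\ge3$ remains open. It would also be valuable to find efficient estimators and to treat samplers that call the adapted layer repeatedly.

## A Proofs

### A.1 Uniqueness

The *$r$-jet* of a function at a point is the list of its derivatives of order at most $r$. For a scalar function on $\mathbb R^d$ it has $\nu_r=\binom{d+r}{d}$ entries.

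For a map $\psi$ that is a local diffeomorphism at $x\in\Omega$, define $\Pi_r(\psi,x)\in\mathbb R^{d+\nu_r}$. It consists of the point $\psi(x)$ and the $r$-jet there of the local pushforward $(\rho/|\det D\psi|)\circ\psi^{-1}$. It depends smoothly on $x$ and the $(r+1)$-jet of $\psi$ at $x$.

**Lemma 1.** *Let $\psi_j(x)=\Psi_j(x,v(x))$ for $j=1,\dots,m$, where $v$ is given by (2), $\Psi_j$ is smooth and $\partial_a\Psi_j$ is nowhere zero. If $N\ge m(r+2)$, then*

$$(p,x_1,\dots,x_m)\mapsto\big(\Pi_r(\psi_j,x_j)\big)_{j=1}^m$$

*is a submersion wherever the $x_j\in\Omega$ are distinct and the $D\psi_j(x_j)$ are invertible.*

*Proof.* Moving $x_j$ affects only block $j$ and moves $\psi_j(x_j)$ in any direction. By Hermite interpolation, a variation of $p$ can change the $(r+1)$-jet of $v$ at $x_j$ arbitrarily while fixing the jets at the other points.

Choose $a_0\in\mathbb R^k$ so that $X=\partial_a\Psi_j(\cdot,v)\,a_0$ is nonzero at $x_j$. Vary $v$ by $ba_0$, where $b$ is a scalar function with $b(x_j)=0$. This fixes $\psi_j(x_j)$ and varies the pushforward density $\sigma$ by $-\operatorname{div}\big(\sigma\,(bX)\circ\psi_j^{-1}\big)$. Prescribing this variation is a linear ODE for $b$ along a nonvanishing field. It is solvable with $b=0$ on a transversal through the point. Thus every variation of block $j$ is attained. ∎

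We use the following *counting principle*. Suppose that $E(p,z)=0$ is a smooth system on an open set, that $E$ is a submersion, and that there are more equations than coordinates of $z$. The solution manifold has dimension less than that of $p$, so its projection is null. Hence for almost every $p$ there is no solution.

**Proof of Theorem 1.** Put $m=k+1$. Since $\nu_r\to\infty$ and $\nu_{r+1}/\nu_r\to1$, we can choose $r$ with

$$\nu_r>d+2,\qquad m\nu_r>k\nu_{r+1}+d+dk+2m.$$

Consider two systems, on the open sets where their terms are defined. The first is

$$\Pi_r(\mathrm{id}+t_jV,x_j)=\Pi_r(\mathrm{id}+s_j\tilde UP,y),\qquad j=1,\dots,m.\tag{5}$$

Its unknowns are distinct points $x_j$, a point $y$, reals $t_j\ne0$ and $s_j$, a matrix $\tilde U\in\mathbb R^{d\times k}$, and a polynomial map $P$ of degree at most $r+1$. It has $m(d+\nu_r)$ equations and $md+d+2m+dk+k\nu_{r+1}$ unknowns. The second is

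$$\Pi_r(\mathrm{id}+tV,x)=\Pi_r(\mathrm{id}+\bar tV,\bar x),\qquad x\ne\bar x,\tag{6}$$

with $d+\nu_r$ equations and $2d+2$ unknowns.

Lemma 1 shows that (5) is a submersion. In (6), the two times cannot both vanish. If neither does, apply the lemma with two points. If one does, that side is independent of $p$, and we apply the lemma with one point. So for almost every $p$ neither system has a solution. Fix such a $p$, with $V\not\equiv0$ on $\Omega$.

The diffeomorphisms $S_j=\phi_{t_j}^{-1}\circ\tilde\phi_{s_j}$ preserve $\mu$, and $S_0=\mathrm{id}$. The open set $\Omega'=\bigcap_jS_j^{-1}\Omega$ has full $\mu$-measure, so it is dense in $\Omega$. For $y\in\Omega'$, the points $x_j=S_jy$ satisfy the equations (5), where $\tilde V=\tilde U\tilde v$ and $P$ is the Taylor polynomial of $\tilde v$ at $y$. Therefore two of them coincide.

Thus the finitely many relatively closed sets $\{S_i=S_j\}$, $i\ne j$, cover $\Omega'$, and the union of their interiors is dense. Let $y$ lie in one such interior. Near $y$ we have $\tilde\phi_{s_i}=\phi_{t_i}\circ S_i$ and $\tilde\phi_{s_j}=\phi_{t_j}\circ S_i$. Taking affine combinations gives, for every $l$,

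$$\tilde\phi_{s_l}=(\mathrm{id}+\tau_lV)\circ S_i,\qquad \tau_l=t_i+\frac{s_l-s_i}{s_j-s_i}(t_j-t_i).$$

In particular, $\mathrm{id}+\tau_lV$ is a local diffeomorphism at $S_iy$. Since $S_i$ and $S_l$ preserve $\mu$,

$$\Pi_r(\mathrm{id}+\tau_lV,S_iy)=\Pi_r(\tilde\phi_{s_l},y)=\Pi_r(\phi_{t_l},S_ly).$$

As (6) has no solution, $S_ly=S_iy$ for all $l$, including $l=0$. Hence $S_l=\mathrm{id}$ on a dense subset of $\Omega$, and so on all of $\Omega$. This says that $s_l\tilde V=t_lV$ for all $l$, which proves the claim. ∎

**Proof of Proposition 1.** By (3), $a=v(y)$ passes the test. Suppose that another $a$ does. The points $x_j=\phi_{t_j}^{-1}(y+t_jUa)$ lie in $\Omega$. They are distinct, since otherwise $y+tUa$ would be a true trajectory starting at $y$. They satisfy

$$\Pi_0(\phi_{t_j},x_j)=\big(y+t_jUa,\ \rho(y)/\pi(t_j)\big).$$

These are $(2k+1)(d+1)$ equations in the $(2k+1)d+2k$ unknowns $x_j,a,\pi$. Apply Lemma 1, the counting principle with parameter $(p,y)$, and Fubini's theorem. ∎

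**Proof of Theorem 4.** For each set of $k+1$ indices, consider the system

$$\Pi_r\big(\Psi(t_j,\cdot,v(\cdot),\theta),x_j\big)=\Pi_r\big(\Psi(t_j,\cdot,P(\cdot),\tilde\theta),y\big)$$

with distinct $x_j$. Choose $r$ with $(k+1)\nu_r>k\nu_{r+1}+d+\dim\Theta$. For almost every $p$, none of these systems has a solution.

Define $S_j$ and $\Omega'$ as before, with $S_0=\mathrm{id}$. If the two flows differ, their trajectories from some $y\in\Omega'$ differ. The competing trajectory is then not any true trajectory, because it starts at $y$. So each value occurs at most $c$ times among $S_1y,\dots,S_{ck+1}y$. At least $k+1$ of these points are distinct, which gives a solution and a contradiction. ∎

### A.2 The Linearized Problem

Rotate coordinates and absorb an invertible matrix into $v$, so that $x=(x',x'')\in\mathbb R^k\times\mathbb R^{d-k}$ and $V=(v,0)$. Below, $\nabla$ and $\operatorname{div}$ act on $x'$ only. Norms $\|\cdot\|_s$ are $C^s$ norms in all variables.

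Fix distinct nonzero times $t_1,\dots,t_m$, and put

$$A=D_{x'}v,\qquad R_j=(I+t_jA)^{-1},\qquad \mathcal L_vu=\big(t_j\operatorname{div}(R_ju)\big)_{j=1}^m.$$

The components of $\nabla_j=R_j^\top\nabla$ are the partial derivatives in the coordinates $y_j=x'+t_jv$, so they commute. The formal adjoint of $\mathcal L$ is $\mathcal L^*f=-\sum_jt_j\nabla_jf_j$.

The mismatch of $v+w$ at time $t_j$ is measured by

$$e_j(w)=\rho_{t_j}\big(x'+t_j(v+w),x''\big)\det\big(I+t_jD_{x'}(v+w)\big)-\rho.$$

Differentiating this pulled-back density gives

$$e_j'(w)h=t_j\operatorname{div}\big((\rho+e_j(w))R_jh\big),\tag{7}$$

with $R_j$ evaluated at $v+w$. In particular $e'(0)h=\mathcal L_v(\rho h)$. The source density enters only as a multiplier, which is why it can be arbitrary.

Let $\mathbb K$ be the field of real rational functions in the formal $x'$-derivatives of $v$. A *rational operator* is a linear differential operator with coefficients in $\mathbb K$. Finitely many identities between such operators hold for an actual $v$ wherever a common denominator $\Delta[v]$ is nonzero. For each $x$ and large $N$, the value $\Delta[v](x)$ is a nonzero polynomial in $p$. By Fubini's theorem, the zero set of $\Delta[v]$ is closed and null for almost every adapter.

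Every rational operator $T$ has a *generic solution*, constructed as follows. Take the $\mathbb K$-span of the formal derivatives of an unknown $f$, modulo the span of all derivatives of the components of $Tf$. Let $\mathbb F$ be the fraction field of the symmetric algebra of this quotient. The derivations extend to $\mathbb F$, and $Tf=0$ there. By construction, if a rational operator $T'$ has $T'f=0$ in $\mathbb F$, then $T'=BT$ for a rational operator $B$.

The field $\mathbb F$ is purely transcendental over $\mathbb K$. The characteristic polynomial of the generic matrix $A$ is irreducible over $\mathbb K$, by Gauss's lemma and specialization to $\lambda^k-s$. It remains irreducible over every purely transcendental extension.

**Lemma 2.** *Let $m<k$.*

*(a) For $1\le i\le|\alpha|$, there is a rational operator $B_{i,\alpha}$ with $\sum_jt_j^i\nabla_j^\alpha f_j=B_{i,\alpha}\mathcal L^*f$.*

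*(b) There is a nonzero rational operator $Z$, from scalars to vectors, with $\mathcal LZ=0$.*

*Proof.* (a) Let $f$ be the generic solution of $\mathcal L^*f=0$. Define symmetric $n$-linear forms on $\mathbb F^k$ by $T_i^n=\sum_jt_j^i\nabla_j^{\otimes n}f_j$. We show by induction on $n$ that $T_i^n=0$ for $1\le i\le n$. The case $n=1$ is the equation itself.

Differentiating $T_i^n=0$ and using $\nabla=(I+t_jA)^\top\nabla_j$ gives

$$T_i^{n+1}(\cdot,z)=-T_{i+1}^{n+1}(\cdot,Az),\qquad 1\le i\le n.\tag{8}$$

So it suffices to show that $H=T_{n+1}^{n+1}$ vanishes. Suppose that it does not.

By (8), $H(z_1,\dots,z_n,Az)$ is symmetric in $z_1,\dots,z_n,z$. Hence the proper subspace $\{z:H(\cdot,z)=0\}$ is $A$-invariant. By irreducibility it is zero.

Let $\mathbb F_r$ be generated over $\mathbb R$ by the $\nabla_j^\alpha f_j$ with $|\alpha|\le r$. For $i=n$, equation (8) is a linear system for $A$ with coefficients in $\mathbb F_{n+1}$ and a unique solution. So the entries of $A$ lie in $\mathbb F_{n+1}$, and differentiation maps $\mathbb F_r$ into $\mathbb F_{r+1}$ for $r>n$. All derivatives of $v$ of orders $1$ to $r$ therefore lie in $\mathbb F_{n+r}$. They are algebraically independent, so

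$$k\binom{k+r}{k}-k\le m\binom{k+n+r}{k}.$$

This fails for large $r$, because $m<k$.

(b) Write coefficients to the right of derivatives. On operators of order at most $r$, the map $Z\mapsto\mathcal LZ$ is right $\mathbb K$-linear. Its domain has dimension $k\binom{k+r}{k}$ and its target has dimension $m\binom{k+r+1}{k}$. It has a kernel for large $r$. ∎

**Lemma 3.** *If $m=k+1$, there is a rational operator $B$ with $B\mathcal L=\mathrm{id}$.*

*Proof.* Let $u$ be the generic solution of $\mathcal Lu=0$, and suppose that $u\ne0$. Let $\zeta$ be a vector of $k$ new indeterminates.

Any $k$ of the rows $\zeta^\top R_j$ are independent over $\mathbb F(\zeta)$. Indeed, a relation $\sum_{j\in J}a_j\zeta^\top R_j=0$ with $|J|=k$ gives $\zeta^\top\pi(A)=0$, where

$$\pi(\lambda)=\sum_{j\in J}a_j\prod_{i\in J\setminus\{j\}}(1+t_i\lambda).$$

As $\deg\pi<k$, irreducibility forces $\pi=0$. Evaluating at $-1/t_j$ gives $a_j=0$.

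Now let $\mathbb F_r$ be generated over $\mathbb R$ by the derivatives of $u$ and $A$ of order at most $r$. Put $h_r=\binom{k+r-1}{k-1}$. The $(k+1)h_r$ equations

$$\partial^\gamma\operatorname{div}(R_ju)=0,\qquad|\gamma|=r,$$

are affine over $\mathbb F_r$ in the $kh_{r+1}+kh_{r+2}$ new generators of $\mathbb F_{r+1}$. These generators are the derivatives of $u$ of order $r+1$ and of $v$ of order $r+2$.

We claim that the linear parts are independent. Since $\partial R_j=-t_jR_j(\partial A)R_j$, a dependence would give polynomials $a_j(\zeta)$, not all zero, with

$$\sum_ja_j\zeta^\top R_j=0,\qquad\sum_ja_j\beta_j\zeta^\top R_j=0,\qquad\beta_j=t_j\zeta^\top R_ju.$$

The first relation forces every $a_j$ to be nonzero. Subtracting $\beta_1$ times it from the second leaves at most $k$ terms, so $\beta_2=\beta_1$. Thus $t_1R_1u=t_2R_2u$. Multiplying by $R_1^{-1}R_2^{-1}$ gives $(t_1-t_2)u=0$, a contradiction. This proves the claim.

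The transcendence degree of $\mathbb F_{r+1}$ over $\mathbb F_r$ is therefore at most

$$kh_{r+1}+kh_{r+2}-(k+1)h_r=(k-1+o(1))h_r.$$

Summing, $\mathbb F_r$ has transcendence degree at most $(k-1+o(1))\binom{k+r}{k}$. Yet it contains $(k+o(1))\binom{k+r}{k}$ independent derivatives of $v$. This contradiction shows that $u=0$. ∎

### A.3 Proof of Theorem 2

Put $m=k-1$. Let $\Delta$ be a common denominator for Lemma 2 with $|\alpha|\le m$, multiplied by the numerator of a nonzero coefficient of $Z$. For almost every adapter there is $x_*\in\Omega$ with $\Delta[v](x_*)\ne0$. For a box $Q$ centered at $x_*$, write $\lambda Q$ for its concentric dilate.

**Lemma 4.** *There are a closed box $Q=Q'\times Q''\subset\Omega$ centered at $x_*$, an integer $\ell\ge2$ and $\delta>0$ with the following property. Let $w$ be smooth and supported in $\lambda Q$, where $\frac12\le\lambda<1$, and let $\|w\|_\ell\le\delta$. Then $v+w$ defines a flow, and there is $h$ supported in $\lambda Q$ with*

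$$\mathcal L_{v+w}(\rho h)=-e(w),\qquad\|h\|_0\le C\|e(w)\|_\ell,\qquad\|h\|_s+\|e(w)\|_s\le C_s(1+\|w\|_{s+\ell})$$

*for all $s$.*

*Proof.* For small $Q$ and $\delta$, the function $\Delta[v+w]$ is bounded away from zero on $Q$. Let $\tilde\phi_t$ be the map given by $v+w$. Then $\phi_t^{-1}\circ\tilde\phi_t$ is $C^1$-close to the identity and equals it outside $\lambda Q$. So it is a diffeomorphism preserving each slice $Q'\times\{x''\}$. Also $e(w)$ is supported in $\lambda Q$. In the rest of this proof, $\mathcal L$, $R_j$, $\nabla_j$ and $y_j$ refer to $v+w$.

*Step 1: moments that vanish automatically.* For a tuple $F=(F_j)$ of polynomials on $\mathbb R^k$ of degree less than $m$, put

$$G_F(x',a)=\sum_jF_j(x'+t_ja),\qquad\langle g,F\rangle(x'')=\sum_j\int_{Q'}g_jF_j(y_j)\,dx'.$$

Let $\mathcal N$ be the space of $F$ for which $G_F$ does not depend on $a$. For $u$ supported inside $Q'$ on each slice, integration by parts gives

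$$\langle\mathcal Lu,F\rangle=-\int_{Q'}u\cdot\nabla_aG_F(x',v+w)\,dx'.$$

Both flows send each slice of $Q$ to the same set, so a change of variables gives

$$\langle e(w),F\rangle=\int_{Q'}\big(G_F(x',v)-G_F(x',v+w)\big)\rho\,dx'.$$

Both expressions vanish for $F\in\mathcal N$.

*Step 2: the remaining moments.* Take $w=0$ and $x''=x''_*$. Suppose that $\langle\mathcal Lu,F\rangle=0$ for all smooth $u$ supported in $\frac12Q'$. Then $f_j=F_j(y_j)$ solves $\mathcal L^*f=0$ there. By Lemma 2(a), every Taylor coefficient of $G_F$ at $(x'_*,v(x_*))$ that involves $a$ vanishes. Hence $F\in\mathcal N$.

For a basis $(F^q)$ of a complement of $\mathcal N$, we can therefore fix fields $u_b(x')$, supported in $\frac12Q'$, such that the matrix $\langle\mathcal Lu_b,F^q\rangle$ is invertible. It stays uniformly invertible after shrinking $Q''$ and $\delta$. So there are functions $\gamma_b(x'')$, supported in $\lambda Q''$, such that

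$$g=-e(w)-\mathcal L\sum_b\gamma_bu_b$$

satisfies $\langle g,F\rangle=0$ for all $F$. That is, $\int g_jy_j^\alpha\,dx'=0$ for each $j$ and all $|\alpha|<m$.

*Step 3: integration.* A function $\psi$ supported in $\lambda Q$ with zero integral on every slice equals $\operatorname{div}b$ for a field $b$ supported in $\lambda Q$. To see this, subtract $\chi(x_1)\int\psi\,dx_1$, where $\chi$ is a fixed bump of integral one in the half-size interval, and take a primitive in $x_1$. Then repeat with $\int\psi\,dx_1$ in the remaining coordinates of $x'$. The map $\psi\mapsto b$ is linear and bounded in every $C^s$. Moreover $\operatorname{div}b=\nabla_j^*(-R_j^{-1}b)$.

Suppose that $g_j=\sum_{|\alpha|=n}(\nabla_j^\alpha)^*\psi_{j\alpha}$ with $n<m$, which is trivially true for $n=0$. Pairing with $y_j^\alpha$ shows that each $\psi_{j\alpha}$ has zero slice integrals. The construction above then raises $n$ by one. We continue until $n=m$.

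*Step 4: inversion.* The matrix $(t_j^i)_{i,j=1}^m$ is invertible. So Lemma 2(a) gives rational operators $E_{j\alpha}$ with $\nabla_j^\alpha f_j=E_{j\alpha}\mathcal L^*f$ for $|\alpha|=m$. Taking adjoints shows that

$$\rho h=\sum_b\gamma_bu_b+\sum_{j,\alpha}E_{j\alpha}^*\psi_{j\alpha}$$

solves the equation.

The function $h$ is obtained linearly from $e(w)$ by a fixed finite number of operations. These are differentiations, the integrations above, and multiplications by coefficients. Each coefficient is a smooth function of $x$, of finitely many derivatives of $w$, and of slice integrals of such functions. For large enough $\ell$, the bounds follow from the standard product and composition inequalities in $C^s$ [20, §II.2], which are linear in the highest norm. ∎

We now solve $e(w)=0$. Choose a smooth $\chi$ supported in $\frac12Q$ with $w_*=\rho^{-1}Z\chi\ne0$. Then $e'(0)w_*=0$. For small $\epsilon>0$, set

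$$w_0=\epsilon w_*,\qquad\Lambda_0=\epsilon^{-3/2},\qquad\Lambda_{n+1}=\Lambda_n^{3/2},\qquad w_{n+1}=w_n+J_nh_n.$$

Here $h_n$ is given by Lemma 4 at $w_n$, and $J_n$ is a standard mollifier of radius $1/\Lambda_n$. The supports grow by at most $\sum_n\Lambda_n^{-1}$ in total, so they stay inside $\frac34Q$. The constants below do not depend on $n$ or $\epsilon$.

We prove by induction that

$$\|w_n\|_\ell\le\delta,\qquad\|e(w_n)\|_0\le\Lambda_n^{-1}.\tag{9}$$

This holds at $n=0$, because $\|e(w_0)\|_0=O(\epsilon^2)$. Assume it up to $n$. For $s\ge\ell$ and $i<n$, the bound $\|J_ih_i\|_s\le C_s\Lambda_i^\ell\|h_i\|_{s-\ell}$ gives

$$1+\|w_{i+1}\|_s\le C_s\Lambda_i^\ell(1+\|w_i\|_s).$$

Since $\prod_{i<n}\Lambda_i\le\Lambda_n^2$ and $C_s^n\le C_s'\Lambda_n$, every $C^s$ norm of $w_n$ is $O(\Lambda_n^{3\ell})$. By Lemma 4, so is every $C^s$ norm of $e(w_n)$ and of $h_n$.

The exponent $3\ell$ does not depend on $s$. Interpolating (9) with a high norm therefore gives $\|e(w_n)\|_\ell\le C\Lambda_n^{-0.9}$, and hence $\|h_n\|_0\le C\Lambda_n^{-0.9}$. Interpolating again,

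$$\|h_n\|_s\le C_s\Lambda_n^{-0.8}\quad\text{for every }s.\tag{10}$$

Summing (10) over the steps so far gives $\|w_{n+1}\|_\ell\le\delta$ for small $\epsilon$. By Taylor's formula, (7) and Lemma 4,

$$\|e(w_{n+1})\|_0\le C\big(\|h_n-J_nh_n\|_1+\|e(w_n)\|_1\|h_n\|_1+\|h_n\|_1^2\big).$$

The first term is at most $C\Lambda_n^{-1}\|h_n\|_2$. So the right side is at most $C\Lambda_n^{-1.6}\le\Lambda_{n+1}^{-1}$ for small $\epsilon$. This proves (9).

By (10), $w_n$ converges in $C^\infty$ to some $w$ with $e(w)=0$ and $\|w-\epsilon w_*\|_s\le C_s\epsilon^{1.2}$. Thus $w\ne0$ for small $\epsilon$, and $w\to0$ as $\epsilon\to0$. The flow of $v+w$ has the true domains at $t_0,\dots,t_{k-1}$. If it also had them at two further times, Theorem 1 would force $w=0$. ∎

### A.4 Proof of Theorem 3

Let $\mathcal Z$ be the zero set of $\Delta[v]$, where $\Delta$ is a common denominator for Lemma 3. We need two more properties of almost every adapter. First, the values of $v$ on $\Omega$ span $\mathbb R^k$. Second, with

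$$\Phi(\zeta)=\int v(x)e^{i\zeta\cdot x''}d\mu,$$

the matrix $[\Phi(\mathbf e),\Phi(2\mathbf e),\dots,\Phi(k\mathbf e)]$ is invertible for each coordinate vector $\mathbf e\in\mathbb R^{d-k}$.

The first follows by interpolation at $k$ points. For the second, the $k$ measures $e^{is\mathbf e\cdot x''}e^{-|x|^2}\mu$ are linearly independent and have entire Fourier transforms. So they are independent as functionals on polynomials of sufficiently large degree. The determinant is therefore a nonzero polynomial in $p$.

By a finite covering, we may assume that $K$ is a cube.

*Step 1: localization.* Take members of $\mathcal F$ with $\varepsilon\to0$. By Scheffé's lemma, every limit point has the true observed domains. By Theorem 1, it equals the truth on $\Omega$. Compactness then gives $\tilde V\to V$ locally on $\Omega$, with all derivatives. It suffices to prove (4) for small $\varepsilon$.

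*Step 2: the subspace.* The values of $v$ span $\mathbb R^k$, and those of $\tilde V$ span at most $k$ dimensions. So for small $\varepsilon$,

$$\tilde V=\big(v+w,\ \Gamma(v+w)\big)$$

for a constant matrix $\Gamma\to0$. Put $\omega=(-\Gamma^\top\zeta,\zeta)$. Then $\omega\cdot\tilde V=0$, so $\tilde\mu_{t_1}$ and $\tilde\mu_0$ have the same characteristic function at $\omega$. Using the second moments, for $|\zeta|\le k$,

$$O(\varepsilon)=\hat\mu_{t_1}(\omega)-\hat\mu(\omega)=-it_1\zeta^\top\Gamma\,\Phi(\zeta)+O(|\Gamma|^2).$$

Taking $\zeta=s\mathbf e$ for $s=1,\dots,k$ and each $\mathbf e$ gives $|\Gamma|\le C\varepsilon$.

*Step 3: the mismatch.* On $K$,

$$e_j(w)=\big((\rho_{t_j}-\tilde\rho_{t_j})\circ\tilde\phi_{t_j}\big)\det D\tilde\phi_{t_j}+\tilde\rho-\rho+O(|\Gamma|)$$

in every $C^r$ norm. For each $j\ge0$, the difference $\rho_{t_j}-\tilde\rho_{t_j}$ has Sobolev norm $O(\varepsilon)$ in $H^{-d-2}(\mathbb R^d)$. By Step 1, it is bounded in every $C^s$ on a fixed neighborhood of $\phi_{t_j}(K)$. A cutoff, Sobolev interpolation and embedding give $\|e(w)\|_{C^r(K)}\le C\varepsilon^{1-\eta}$ for each $r$.

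*Step 4: inversion.* Let $r$ be the order of $B$ in Lemma 3, and take all norms on $K$. We have $\rho w=B\mathcal L_v(\rho w)$. Also $\mathcal L_v(\rho w)$ equals $e(w)$ up to a quadratic remainder. Hence

$$\|w\|_0\le C\varepsilon^{1-\eta}+C\|w\|_{r+1}^2.$$

All derivatives of $w$ are bounded, so interpolation gives $\|w\|_{r+1}\le C\|w\|_0^{3/4}$. Since $\|w\|_0\to0$, the last term can be absorbed. Together with Step 2, this proves (4).

*Step 5: sampling.* By symmetrization and contraction [21], the expected supremum over $|\omega|\le R$ of the error of an empirical characteristic function is at most $CR/\sqrt n$. Summing over dyadic $R\ge1$ with weights $R^{-2}$, each empirical law has expected $\mathsf d$-error $O(n^{-1/2})$. The truth lies in $\mathcal F$, so the selected member has $\mathbb E\,\varepsilon=O(n^{-1/2})$. Now apply (4) and Jensen's inequality. ∎

### A.5 Proofs of Propositions 2 and 3

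**Proof of Proposition 2.** Take a nonzero bump $\chi$ supported in $\phi_{t_1}(\Omega)$. Let $S\ne\mathrm{id}$ be a short-time flow map of the field $\rho_{t_1}^{-1}(\partial_2\chi,-\partial_1\chi,0,\dots,0)$. It preserves $\mu_{t_1}$. For a vector $b\in\mathbb R^k\times\{0\}$, put

$$\psi_t=\phi_t+tb,\qquad\psi'_t(z)=z-tb+\frac{t}{t_1}(S-\mathrm{id})(z-t_1b).$$

Both are rank-$k$ flows when $S-\mathrm{id}$ has Lipschitz constant below $t_1$. At $t_1$ their composition is $S\circ\phi_{t_1}$. At any other $t_j$, the set $\phi_{t_j}(\Omega)+(t_j-t_1)b$ misses the support of $S-\mathrm{id}$ once $|b|$ is large. The composition then equals $\phi_{t_j}$ on $\Omega$. ∎

**Proof of Proposition 3.** Write $\langle z\rangle=(1+|z|^2)^{1/2}$. Let $X^j_\beta$ be the Banach space with norm

$$\sup_z\ \langle z\rangle^{-\beta}\,\big\|u\big(z+\tfrac12\langle z\rangle\,\cdot\big)\big\|_{C^{j,1/2}(B_1)}.$$

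We seek $\tilde v=-iz+w$ with $w$ small in $X^1_1$. Smallness makes every $\tilde\phi_t$ a diffeomorphism. Define

$$E_j(p,w)=(\rho_{t_j}\circ\tilde\phi_{t_j})\det D\tilde\phi_{t_j}-\rho,\qquad j=1,2.$$

For small $p$, we have $|\partial_p^\gamma\partial^\alpha\rho_{t_j}|\le C\langle z\rangle^{-5/2-|\alpha|}$. So $E_j$ is a $C^1$ map into the real mean-zero functions in $X^0_{-5/2}$. Radial symmetry gives $E_j(0,0)=0$. The derivative in $w$ there is

$$h\mapsto2\operatorname{Re}\big(c_j\,\partial_z(\rho h)\big),\qquad c_j=\frac{t_j}{1-it_j}.$$

The numbers $c_1,c_2$ are independent over $\mathbb R$. So it suffices to show that $\partial_z$ maps $X^1_{-3/2}$ bijectively onto the complex mean-zero functions in $X^0_{-5/2}$.

Injectivity is Liouville's theorem. For surjectivity, take $u(z)=\pi^{-1}\int f(\zeta)(\bar z-\bar\zeta)^{-1}d\zeta$. As $f$ has mean zero, we may subtract $1/\bar z$ from the kernel. For $|z|\ge1$ this gives

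$$|u(z)|\le\frac{C\|f\|}{|z|}\int\frac{\langle\zeta\rangle^{-3/2}}{|z-\zeta|}\,d\zeta\le C\|f\|\,|z|^{-3/2}.$$

For $|z|\le1$ the original integral is bounded by $C\|f\|$. Interior Schauder estimates place $u$ in $X^1_{-3/2}$.

The implicit function theorem now gives a small solution $w$ for every small $p$. The first-order system $E_1=E_2=0$ is elliptic when $D\tilde v$ is close to multiplication by $-i$, so $w$ is smooth. Finally $\tilde v\ne v$, because their derivatives are close to multiplication by $-i$ and $i$ respectively. ∎

## B Limitations

The results assume that the true shift belongs to the model, that the flow is invertible, and that the frozen decoder is known and injective. The wide adapted layer is evaluated once, so the multi-step diffusion pipeline of [1] is not covered. The lower bounds use competitors of unlimited width, and a fixed finite feature set may need fewer domains. The constants in Theorem 3 depend on the dimension, the truth, the class and the compact set, and we make no claim that its estimator is computationally efficient.
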